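# THE PROPER REPAIR DIMENSION ON A FIXED DOMAIN: THE SHARP BOUND AND ITS EQUALITY CASES BY ONE INDUCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let V be a nonempty binary concept class on n points, and let PRD(V) be its proper repair dimension in the sense of Li [2]. Korea Superintelligence Labs [1] proved that PRD(V) is at most the number of coordinates on which V is not constant, with equality exactly when V is a subcube. Their proof takes three inductions and an argument with antipodal concepts. We obtain the bound and both directions of the equality statement from one short induction, starting from the definition. The key observation is that if V is a proper subset of a cube, then one member of V lies in all the facets that V contains. We also give a direct proof of their result that a class of size $m\ge3$ with $\mathrm{PRD}=m-1$ needs at least m points. That proof shows that on exactly m points the only such classes are the translates of the one-hot class, which answers a question in [1].

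## 1. Introduction

**The dimension.** A *concept* is an element of $C_n=\{0,1\}^{[n]}$, and a *class* is a nonempty set $V\subseteq C_n$. Put $V_{x,b}=\{g\in V: g(x)=b\}$, and let $\operatorname{free}(V)$ be the set of coordinates at which V takes both values. The *legal eliminations* of $h\in V$ are the members of

$$E(V,h)=\{V_{x,\,1-h(x)} : x\in[n]\}\setminus\{\emptyset\}.$$

Each is a class smaller than V. Li [2, Definition 2.2] defines the *proper repair dimension* by the recursion

$$D(V,h)=\max_{W\in E(V,h)}\bigl(1+\mathrm{PRD}(W)\bigr),\qquad \mathrm{PRD}(V)=\min_{h\in V}D(V,h), \tag{1}$$

where an empty maximum is 0. With the same convention, the Littlestone dimension [3] is

$$\mathrm{Ldim}(V)=\max_{x\in\operatorname{free}(V)}\bigl(1+\min\{\mathrm{Ldim}(V_{x,0}),\mathrm{Ldim}(V_{x,1})\}\bigr).$$

**What is known.** Li showed that $\mathrm{Ldim}(V)\le \mathrm{PRD}(V)\le |V|-1$ and that $\mathrm{PRD}(C_n)=n$ [2, Theorems 3.2 and 3.3]. The main result of [1], its Theorems 3.1 and 4.1, is that every class satisfies

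$$\mathrm{PRD}(V)\le|\operatorname{free}(V)|,\quad\text{with equality if and only if } V \text{ is a subcube.} \tag{2}$$

From (2) that paper deduces that $C_n$ is the only class on n points with $\mathrm{PRD}=n$, and then that a class of size $m\ge3$ with $\mathrm{PRD}=m-1$ requires $n\ge m$. It shows that the one-hot class attains this last bound with Littlestone dimension 1. The one-hot class is the class of singletons, a classical hard example for Angluin's equivalence queries [4]; see [5, Section 1].

**What that leaves open.** The only earlier proof of (2) that we know is the one in [1]. It treats the bound and the two implications by separate inductions. The forward implication then needs a further argument, which recovers each concept of the subcube by way of its antipode. In addition, [1, Remark 6.3] asks whether, for each $n\ge3$, the one-hot class is the only class of size n on n points with $\mathrm{Ldim}=1$ and $\mathrm{PRD}=n-1$, up to automorphisms of the cube.

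**What is settled here.**

- **A shorter proof of (2)** (Theorem 3.1 and Corollary 3.2). We induct once, on the dimension of an arbitrary subcube containing V. The proof uses no auxiliary lemma and no antipodes, and it never tracks the free coordinates of the smaller classes.
- **The domain-minimal classes** (Section 4). The separation results of [1] follow from the equality case of Li's upper bound, independently of (2). The same argument answers the question above affirmatively.

**Scope.** Statement (2) belongs to [1], and our contribution to it is the proof. Remark 3.3 says which ingredients are inherited. As in [1], the domain is finite and the labels are binary. That paper also allows $V=\emptyset$ in the inequality, where it holds by the convention $\mathrm{PRD}(\emptyset)=0$.

## 2. Preliminaries

A *subcube of dimension d* is a set $Q\subseteq C_n$ obtained by prescribing the values at $n-d$ coordinates and leaving the other d free. Its *facets* are the sets $Q_{x,b}$ with x free, and they are subcubes of dimension $d-1$. The facets $Q_{x,0}$ and $Q_{x,1}$ are *opposite*, and their union is Q.

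Let $h\in V\subseteq Q$. The set $Q_{x,1-h(x)}$ is empty when x is prescribed, and otherwise it is the facet at x that misses h. So the definition of a legal elimination reads

$$E(V,h)=\{V\cap F : F\text{ a facet of }Q,\ h\notin F\}\setminus\{\emptyset\}. \tag{3}$$

## 3. The domain bound and the subcube characterisation

**Theorem 3.1.** *Let Q be a subcube of dimension d, and let $\emptyset\ne V\subseteq Q$. Then $\mathrm{PRD}(V)=d$ if $V=Q$, and $\mathrm{PRD}(V)<d$ otherwise.*

*Proof.* Induct on d. If $d=0$, then $V=Q$ is a single concept and $\mathrm{PRD}(V)=0$.

Let $d\ge1$, and call a facet of Q *full* if it is contained in V. For a facet F that meets V, the inductive hypothesis says that $1+\mathrm{PRD}(V\cap F)$ equals d if F is full and is less than d otherwise. By (1) and (3), every $h\in V$ therefore satisfies

$$D(V,h)\le d,\quad\text{with equality if and only if some full facet misses } h. \tag{4}$$

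If $V=Q$, all facets are full and each h is missed by one of them, so $\mathrm{PRD}(V)=d$.

If $V\ne Q$, two opposite facets cannot both be full. The full facets thus prescribe values at distinct free coordinates of Q, so some $h\in Q$ lies in all of them. We may take $h\in V$: this is automatic if there is a full facet, and otherwise any member of V will do. By (4), $\mathrm{PRD}(V)\le D(V,h)<d$. □

**Corollary 3.2** ([1, Theorems 3.1, 4.1, 4.3 and Corollary 4.2])**.** *Let $\emptyset\ne V\subseteq C_n$.*

1. *$\mathrm{PRD}(V)\le|\operatorname{free}(V)|$, and equality holds exactly when V is one of the $3^n$ subcubes.*
2. *$\mathrm{PRD}(V)\le n$, and equality holds exactly when $V=C_n$.*

*Proof.* For the first part, take Q to be the smallest subcube containing V. It prescribes just the coordinates where V is constant, so its dimension is $|\operatorname{free}(V)|$. The count is $3^n$ because each coordinate of a subcube is 0, 1 or free. For the second part, take $Q=C_n$. □

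**Remark 3.3** (relation to earlier arguments)**.** The case $V=Q$ is Li's computation [2, Theorem 3.3]. That an elimination uses up a coordinate is the idea of [1, Theorem 3.1]. The "only if" half of (4) corresponds to the statement $(*)$ in the proof of [1, Theorem 4.1].

Two changes shorten the argument.

- Since Q is any subcube containing V, the inductive hypothesis applies directly to $V\cap F\subseteq F$. This merges the three inductions. It also removes the step in [1] that determines $\operatorname{free}(W)$ for an optimal elimination W in order to recognise W as a whole facet.
- A single choice of h, in the intersection of the full facets, finishes the proof. In [1] one instead fixes an arbitrary $g\in Q$, applies $(*)$ to place g or its antipode in V, and in the latter case applies $(*)$ again at the antipode.

That facets with no opposite pair have a common point is the simplest case of the standard Helly property of boxes. Siding with the full facet at each coordinate is in the spirit of Littlestone's Standard Optimal Algorithm [3]. What matters here is that a member of V can do so at all coordinates at once.

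## 4. The domain-minimal separating classes

This section is independent of Section 3. Say that a point x *isolates* $h\in V$ if $V_{x,h(x)}=\{h\}$. In the language of Goldman and Kearns [6], x is then a one-point teaching set for h. The inequality below is Li's. We follow the inductions of [2, Theorems 3.2 and 3.4] and record when they are tight.

**Theorem 4.1.** *Let $n\ge1$, and let $V\subseteq C_n$ have $m\ge1$ members. Then $\mathrm{PRD}(V)\le m-1$, with equality if and only if each member of V is isolated by some point.*

*Proof.* Induct on m. If $m=1$, then $\mathrm{PRD}(V)=0$ and any point isolates the only member.

Let $m\ge2$. Then h is isolated by some point exactly when $V\setminus\{h\}\in E(V,h)$. Every $W\in E(V,h)$ is contained in $V\setminus\{h\}$, so by induction

$$1+\mathrm{PRD}(W)\le|W|\le m-1.$$

This gives the bound, and it shows that equality forces $V\setminus\{h\}\in E(V,h)$ for every h.

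Conversely, suppose that all members of V are isolated. For each h, the class $V\setminus\{h\}$ is a legal elimination whose members are still all isolated. By induction $D(V,h)\ge1+(m-2)$, so $\mathrm{PRD}(V)=m-1$. □

Let $e_j$ be the concept that equals 1 only at j, and let $\oplus$ denote coordinatewise addition modulo 2. For $v\in C_n$ and $\emptyset\ne J\subseteq[n]$, put

$$S(v,J)=\{v\oplus e_j : j\in J\}.$$

The *one-hot class* is $S(0^n,[n])$, and its *translates* are the classes $S(v,[n])$.

**Corollary 4.2** (cf. [1, Theorem 5.1 and Corollary 5.4])**.** *For $v\in C_n$ and $\emptyset\ne J\subseteq[n]$ we have $\mathrm{PRD}(S(v,J))=|J|-1$. If $|J|\ge2$, then $\mathrm{Ldim}(S(v,J))=1$.*

*Proof.* The point j isolates $v\oplus e_j$, so Theorem 4.1 gives the first claim. If $|J|\ge2$, the free coordinates are the elements of J. At each of them one branch is a single concept, which has Littlestone dimension 0. Hence $\mathrm{Ldim}=1$. □

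**Corollary 4.3.** *Let $V\subseteq C_n$ have $m\ge3$ members and $\mathrm{PRD}(V)=m-1$. Then $m\le n$. If $m=n$, then $V=S(v,[n])$ for exactly one $v\in C_n$.*

*Proof.* By Theorem 4.1 we can choose an isolating point for each member of V. No point x isolates two members, since then $V_{x,0}$ and $V_{x,1}$ would both be singletons and m would be 2. Hence $m\le n$.

If $m=n$, every point x isolates exactly one member $h_x$, and $x\mapsto h_x$ is a bijection onto V. Let $v(x)$ be the value that the other members share at x. Then $h_x$ differs from v at x and nowhere else, so $V=S(v,[n])$. Since $n\ge3$, any such v is the coordinatewise majority of V, and is therefore unique. □

**Remark 4.4.** The inequality $m\le n$ is [1, Corollary 4.4], and the case $m=n$ answers [1, Remark 6.3]. Indeed, for $n\ge3$, Corollaries 4.2 and 4.3 show that the classes of size n on n points with $\mathrm{PRD}=n-1$ are precisely the $2^n$ translates of the one-hot class. Coordinate permutations carry translates to translates, so these classes form one orbit under the automorphisms of the cube. The condition $\mathrm{Ldim}=1$ in the question holds automatically.

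## 5. Verification

Every proof above starts from the definitions, and none relies on a cited result or on a computation. Unlike those of [1], the proofs have not been machine-checked. The count $2^n$ in Remark 4.4 agrees with the values 8 and 16 computed for $n=3$ and $n=4$ in [1, Remark 6.3].
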